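# ROTATED NOISE: WHEN A NEURAL SDE WITH ONE BROWNIAN MOTION CAN BE STABILIZED WITHOUT CHANGING ITS LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear-noise stochastic differential equations (LNSDEs) are used in time series models to make latent trajectories forget input perturbations. Existing guarantees ask the noise to dominate the Lipschitz constant of the drift, a regime in which the mean-square error actually grows exponentially. We obtain stability by changing how trajectories share their noise, while keeping the law of each trajectory exactly the same. Consider $dz=f(z)dt+g(z)dW$ on $\mathbb R^d$ with a scalar Brownian motion, analytic coefficients with bounded first and second derivatives, and a polynomial Lyapunov function. We determine the infimum of the top Lyapunov exponent over all smooth Lipschitz SDEs with the same generator. It is the exponent transverse to the Hörmander brackets, and it is $-\infty$ when the brackets span. One of these SDEs is exponentially stable under common noise if and only if the transverse exponent is negative and the transition laws converge to a common limit. It then suffices to replace $dW$ by $\cos\theta(z)\,dW^1+\sin\theta(z)\,dW^2$, with a time-independent and uniformly small angle $\theta$. For a dissipative LNSDE in this class whose drift has no proper invariant linear subspace, the criterion holds at every nonzero noise level. If the noise variance is also below the dissipativity constant, we obtain a robustness bound for continuous-time attention. The construction is qualitative, and the dependence on the perturbation is Hölder.

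## 1 INTRODUCTION

Continuous-time models for irregular time series evolve a latent state from an embedding of the observations. Missing observations perturb this embedding, and one would like the dynamics to remove the perturbation. A popular choice is the LNSDE

$$dz=f(z)\,dt+\sigma z\,dW. \tag{1}$$

If $W$ is scalar, $f$ is $L$-Lipschitz and $\sigma^2>2L$, then two solutions driven by the same noise approach each other almost surely (Liu et al., 2019). Building on Oh et al. (2024), RosFormer (Anonymous, 2027) uses this condition to state a robustness bound for continuous-time attention. Its proof needs bounded moments of the trajectories and a decaying fourth moment of their difference $\Delta_t$.

These requirements are incompatible. Itô's formula gives

$$\tfrac{d}{dt}\mathbb E|\Delta_t|^2\ge(\sigma^2-2L)\,\mathbb E|\Delta_t|^2, \tag{2}$$

so the condition $\sigma^2>2L$ makes every nonzero perturbation grow exponentially in mean square. Weak noise keeps the moments of a dissipative model bounded, but the contraction argument no longer applies. This leaves the underlying design question open: **which stochastic dynamics are compatible with pathwise stability?**

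We answer it for analytic dissipative models with one Brownian motion. A forecast distribution depends on the law of a trajectory. Pathwise stability also depends on how different trajectories share the noise, and many SDEs have the same trajectory laws. Using this freedom presents three challenges. **First, the noise is as degenerate as possible.** We can influence a $d$-dimensional perturbation in only one direction, and only through a mean-zero term. **Second, one equation must serve all inputs.** Its coefficients have no clock, no memory and no knowledge of which trajectories are being compared. **Third, contraction must be global.** A negative Lyapunov exponent concerns only infinitesimal perturbations.

Our contributions, all under Assumption 3.1 below, are as follows.

- For analytic coefficients, we find the best Lyapunov exponent compatible with a given generator (Theorem 4.1). We also give a necessary and sufficient condition for a stable realization to exist (Theorem 4.2). No nondegeneracy is assumed, and two Brownian motions suffice.
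- For merely smooth coefficients, the same construction works if Hörmander's condition holds at one point in the support of the invariant law.
- Every dissipative LNSDE with irreducible drift has a stable realization, for every $\sigma\ne0$ and every $L$ (Theorem 5.1). With weak noise, this gives an attention bound of the kind sought by RosFormer (Corollary 5.2).

## 2 RELATED WORK

**Stabilization and synchronization by noise.** Classical stabilization adds noise and therefore changes the law (Arnold et al., 1983; Mao, 1994). The neural SDE results above are of this type. Flandoli et al. (2017) give conditions under which a given flow synchronizes. Vorkastner (2016) and Liu & Sun (2025) study degenerate noise. In those works the flow is prescribed, whereas we prescribe only its generator.

**Realizations of a Markov process.** It is known that the generator does not determine the Lyapunov exponents of a flow; see Baxendale (1986) and Liao (1997) for computations. Our second Brownian motion is redundant noise in the sense of Elworthy et al. (1999). The closest general existence theorem that we know is discrete. Yano & Yasutomi (2010) use the road coloring theorem (Trahtman, 2009) to realize every mixing finite Markov chain by synchronizing random maps. Theorem 4.2 is a counterpart for degenerate diffusions.

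**Couplings of degenerate diffusions.** Ben Arous et al. (1995), Kendall & Price (2004) and Banerjee & Kendall (2018) couple two copies of particular nilpotent diffusions. Their layer-by-layer strategy is a precedent for our induction. Such couplings may inspect both copies, while a flow must couple all initial states at once. We also borrow corrugations from Nash (1954) and the weighted distance argument from Hairer et al. (2011).

## 3 PROPOSED METHOD

### 3.1 Problem Setup and Design Objectives

Consider the Itô equation

$$dz=f(z)\,dt+g(z)\,dW,\qquad z\in\mathbb R^d, \tag{3}$$

with scalar $W$, generator $\mathcal L$ and transition semigroup $P_t$.

**Assumption 3.1.** The fields $f,g$ are $C^\infty$ with bounded first and second derivatives. For some $q,a,b>0$, the function $V(z)=(1+|z|^2)^{q/2}$ satisfies $\mathcal LV\le-aV+b$.

In particular, $P_tV\le e^{-at}V+b/a$, an invariant law exists, and every invariant law integrates $V$.

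A **realization** is an equation $dz=f(z)dt+G(z)d\mathbf W$ with finitely many Brownian motions, where $G$ is smooth and Lipschitz and $GG^\top=gg^\top$. These are exactly the smooth Lipschitz SDEs with generator $\mathcal L$, so they all have the same trajectory laws. Write $z_t^x$ for the solution started at $x$, using the same $\mathbf W$ for every $x$. Its Jacobian in $x$ is $J_t(x)$.

A realization is **stable** if there are $p\in(0,1]$ and $c,C>0$ such that

$$\mathbb E|z_t^x-z_t^y|^p\le Ce^{-ct}|x-y|^p\big(V(x)+V(y)\big)\quad\text{for all }x,y\text{ and }t\ge0. \tag{4}$$

For an ergodic invariant law $\pi$, its top Lyapunov exponent is

$$\lambda(G)=\lim_{t\to\infty}\frac1t\int\mathbb E\log\|J_t(x)\|\,\pi(dx).$$

Our objectives are to minimize $\lambda(G)$ and to decide when (4) can hold.

### 3.2 Noise Rotation

For a Schwartz function $\theta:\mathbb R^d\to\mathbb R$, let $G_\theta$ be the realization

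$$dz=f(z)\,dt+g(z)\big(\cos\theta(z)\,dW^1+\sin\theta(z)\,dW^2\big). \tag{5}$$

Along one trajectory, put $dB=\cos\theta\,dW^1+\sin\theta\,dW^2$ and $dB'=-\sin\theta\,dW^1+\cos\theta\,dW^2$. These are independent Brownian motions. The trajectory solves (3) driven by $B$, and

$$dJ=Df\,J\,dt+Dg\,J\,dB+g\,\nabla\theta^\top J\,dB'. \tag{6}$$

The law of $(z,B,B')$ does not depend on $\theta$. We may therefore compare all angles on one probability space, where they affect only the last term of (6).

### 3.3 From One Direction to All Bracket Directions

Let $\hat f=f-\frac12Dg\,g$ be the Stratonovich drift, and write $[X,Y]=DY\,X-DX\,Y$. Let $\mathfrak h$ be the smallest real vector space of fields that contains $g$ and is closed under brackets with $g$ and $\hat f$. Put

$$H(z)=\{Y(z):Y\in\mathfrak h\}.$$

The parabolic Hörmander condition at $z$ is $H(z)=\mathbb R^d$.

The construction has three ingredients. A rapidly oscillating angle drives a chosen linear form of the perturbation toward zero, and so acts like a projection along $g$. Suitably timed projections then imitate a projection along one more bracket direction. The timing comes from a local coordinate that is constant along $g$ and increases along $\hat f$. Appendix B makes each step precise.

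## 4 THEORETICAL ANALYSIS

Suppose that $f,g$ are real-analytic and $\pi$ is ergodic. Lemma A.1 shows that $J_t(x)H(x)=H(z_t^x)$. Hence $\dim H$ equals a constant $r$ almost everywhere under $\pi$. Define the **transverse exponent** $\lambda_\perp$ as the top exponent of the maps

$$\mathbb R^d/H(x)\longrightarrow\mathbb R^d/H(z_t^x)$$

induced by the Jacobian of (3). When $r=d$, set $\lambda_\perp=-\infty$.

**Theorem 4.1 (Optimal exponent).** *Let Assumption 3.1 hold, let $\pi$ be an ergodic invariant law, and let $\varepsilon>0$.*

*(a) If $f,g$ are analytic, every realization satisfies $\lambda(G)\ge\lambda_\perp$. If $r<d$, equality holds for some $G_\theta$ with $\theta\in C_c^\infty$ and $\|\theta\|_\infty<\varepsilon$.*

*(b) Suppose that $H(z)=\mathbb R^d$ at one point of $\operatorname{supp}\pi$. Then, for every $\Lambda>0$, there is $\theta\in C_c^\infty$ with $\|\theta\|_\infty<\varepsilon$ and $\lambda(G_\theta)\le-\Lambda$. Analyticity is not needed here.*

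*Proof.* See Appendix B. □

**Theorem 4.2 (Stabilizability criterion).** *Let Assumption 3.1 hold with $f,g$ analytic. The following are equivalent.*

1. *Some realization is stable.*
2. *For every $\varepsilon>0$, there is a Schwartz function $\theta$ with $\|\theta\|_\infty<\varepsilon$ for which (5) is stable.*
3. *The laws $P_t(x,\cdot)$ converge weakly to one law $\pi$ for all $x$, and $\lambda_\perp<0$.*

*If $f,g$ are only smooth, but $H(z)=\mathbb R^d$ at a point in the support of an invariant law, the equivalence holds with the condition on $\lambda_\perp$ omitted.*

*Proof.* See Appendix C. □

**Remark 4.3.** These statements parallel pole assignment in linear control (Wonham, 1967), with $H$ as the controllable subspace and $\lambda_\perp$ as the worst uncontrollable mode. Here the feedback is invisible in the law of any single trajectory.

## 5 APPLICATION TO STOCHASTIC CONTINUOUS-TIME TRANSFORMERS

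### 5.1 LNSDEs at Every Noise Level

Call $f$ **irreducible** if no proper linear subspace $S\subset\mathbb R^d$ satisfies

$$f(0)\in S\quad\text{and}\quad D^nf(0)(v,\dots,v)\in S\quad\text{for all }v\in S,\ n\ge1.$$

For analytic $f$, this says that no proper linear subspace has $f(S)\subset S$. A sufficient condition is that the vectors $Df(0)^jf(0)$, $0\le j<d$, span $\mathbb R^d$. For example, take linear damping plus a bounded tanh network. If $Df(0)$ has distinct eigenvalues, almost every output bias makes this drift irreducible.

**Theorem 5.1 (Stable LNSDEs).** *Let $f$ be smooth and irreducible, with bounded first and second derivatives and $\langle f(z),z\rangle\le-m|z|^2+b_0$ for some $m,b_0>0$. Let $\sigma\ne0$, $0<q<1+2m/\sigma^2$ and $\varepsilon>0$. There is $\theta\in C_c^\infty$ with $\|\theta\|_\infty<\varepsilon$ such that*

$$dz=f(z)\,dt+\sigma z\big(\cos\theta(z)\,dW^1+\sin\theta(z)\,dW^2\big) \tag{7}$$

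*is a stable realization of (1). For each $1\le k<q$, there are $c,C>0$ and $\beta\in(0,1]$ with*

$$\mathbb E|z_t^x-z_t^y|^k\le Ce^{-ct}|x-y|^\beta\big(V(x)+V(y)\big). \tag{8}$$

*Proof.* See Appendix D.1. □

The theorem assumes no relation between $\sigma$ and $L$. When $\sigma^2<2m/7$, it provides both bounded eighth moments and exponential decay of the fourth moment of the error. By (2), neither is available when $\sigma^2>2L$.

### 5.2 Robustness of the Attention Output

We use RosFormer's attention, which builds on Chen et al. (2023). Each of finitely many patches has an anchor $t_i$, an embedding $x_i$ and a compactness score $\kappa_i>0$. Its trajectory $z_i$ starts from $x_i$ at time $t_i$, with independent noise for different patches. For $t>t_{\max}=\max_it_i$, let $\alpha_i$ and $\hat v_i$ be the averages of $\langle W_Qz_i,W_Kz_i\rangle$ and $W_Vz_i$ over $[t_i,t]$. The output is

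$$\operatorname{ATTN}(t)=\sum_i\operatorname{softmax}_i\big(\alpha/\sqrt d+\log\kappa\big)\,\hat v_i.$$

Let $\widetilde{\operatorname{ATTN}}$ use embeddings $\tilde x_i$, with the same anchors, compactness scores and noise.

**Corollary 5.2.** *In Theorem 5.1, suppose that $0<\sigma^2<m$ and choose $q>3$. Let the embeddings be independent of the noise and bounded by a fixed constant, with $\mathbb E|x_i-\tilde x_i|^2\le\rho^2$. Replacing (1) by (7) preserves the law of the attention output, and*

$$\mathbb E\big|\operatorname{ATTN}(t)-\widetilde{\operatorname{ATTN}}(t)\big|\le\frac{C\rho^{\beta}}{t-t_{\max}}$$

*for constants $C,\beta>0$ independent of $t$ and $\rho$.*

*Proof.* See Appendix D.2. □

### 5.3 Limitation

The results concern time-independent equations with one original Brownian motion, so they do not cover coordinatewise noise. The constants are not explicit. Although $\theta$ is small, its derivatives can be very large, and we make no claim about numerical solvers.

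Stability also need not improve pathwise gradients. In (6), conditioning $J$ on $B$ recovers the unrotated Jacobian. A rotation therefore cannot decrease Jacobian moments of order at least one.

Finally, the predictive law is unchanged, and so is forecasting accuracy. A pathwise bound of this kind cannot by itself explain gains in accuracy under distribution shift.

## 6 CONCLUSION

For analytic SDEs with one Brownian motion that satisfy Assumption 3.1, we identified the only two obstructions to a stable realization: failure to forget the initial state in law, and a nonnegative transverse exponent. Irreducible dissipative LNSDEs have neither. They can be made pathwise stable at any nonzero noise level without altering their trajectory laws.

## APPENDIX

Appendix A identifies what all realizations share. Appendix B constructs the angle, Appendix C proves global stability, and Appendix D treats LNSDEs and attention. We write $\partial_X$ for differentiation along a field $X$, $e^{sX}$ for its flow, and $\Sigma=\operatorname{supp}\pi$.

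## A BACKGROUND

### A.1 Standard Results

**(F1) Flow estimates** (Kunita, 1990). For smooth Lipschitz coefficients, the suprema of $\|J_t^{\pm1}(x)\|$ and $|z_t^x-z_t^y|/|x-y|$ over a bounded time interval have all moments, uniformly in $x\ne y$. If second derivatives are also bounded, as they are for $G_\theta$, then

$$\mathbb E|z_t^y-z_t^x-J_t(x)(y-x)|^2\le C_t|x-y|^4.$$

**(F2) Support theorem** (Stroock & Varadhan, 1972, with localization). The support of a transition law is the closure of the endpoints of the associated Stratonovich control system, with piecewise constant controls. Consequently, a closed set that the diffusion cannot leave is invariant under the flows of the noise fields and the forward flow of the Stratonovich drift.

This applies to $\Sigma$ and gives a **tangency property**. If a smooth function vanishes on a relatively open part of $\Sigma$, so do its derivatives along $g$ and $\hat f$. If a smooth field vanishes there, so do its brackets with $g$ and $\hat f$.

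**(F3) Invariant subbundles.** Consider an ergodic linear cocycle that, with its inverse, has integrable logarithmic norm. Its top exponent is the maximum of the top exponents on a measurable invariant subbundle and on the quotient. This is a standard consequence of the multiplicative ergodic theorem; see also Furstenberg & Kifer (1983).

**(F4) Local smoothing** (Hörmander, 1967, applied to $\partial_t-\mathcal L$). If $H(z)=\mathbb R^d$, then $x\mapsto P_t(x,\cdot)$ is continuous in total variation near $z$ for each $t>0$.

### A.2 The Transverse Jacobian

**Lemma A.1.** *Let $f,g$ be analytic. Every realization satisfies $J_t(x)H(x)=H(z_t^x)$ almost surely. The joint law of the trajectory and the induced quotient maps is the same for all realizations.*

*Proof.* **Step 1: The original equation.** Denote its Jacobian by $J^0$. The ring of analytic germs is Noetherian. Near any point, we can therefore choose finitely many $Y_i\in\mathfrak h$, including $g$, whose brackets with $g$ and $\hat f$ are analytic combinations of the $Y_i$. They span $H$ in that neighborhood. The identity

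$$d\big((J^0)^{-1}Y(z)\big)=(J^0)^{-1}\big([\hat f,Y]\,dt+[g,Y]\circ dW\big)$$

shows that the vectors $(J^0)^{-1}Y_i(z)$ solve a closed linear system. Their span is thus constant while $z$ stays in the neighborhood. Patching along the path gives $J_t^0H(x)=H(z_t)$.

**Step 2: A general realization.** Where $g\ne0$, the columns of $G$ are $G_i=\omega_ig$ for a smooth unit vector $\omega$. Hence

$$DG_i=\omega_iDg+g\nabla\omega_i^\top,\qquad\sum_i\omega_i\nabla\omega_i=0.$$

At a zero of $g$, expanding $GG^\top=gg^\top$ gives $\sum_i(DG_iv)(DG_iv)^\top=(Dg\,v)(Dg\,v)^\top$. Thus $DG_iv\in\operatorname{span}(Dg\,v)$ for every $v$. By linearity, $DG_i=\omega_iDg$ for some unit vector $\omega$. The displayed identities therefore hold there too, with $\nabla\omega$ read as zero.

The trajectory solves (3) driven by $B=\int\omega\cdot d\mathbf W$. With $J^0$ also driven by $B$, Itô's formula gives

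$$(J_t^0)^{-1}J_t=I+\sum_i\int_0^t(J^0)^{-1}g\,\nabla\omega_i^\top J\,dW^i.$$

The extra cross-variation vanishes because $\sum_i\omega_i\nabla\omega_i=0$. By Step 1, the integral has range in $H(x)$. So $J_t-J_t^0$ has range in $H(z_t)$. Since $J_t$ is invertible, both claims follow. □

## B PROOF OF THEOREM 4.1

In case (a), let $\lambda_\parallel(\theta)$ be the top exponent of (6) restricted to $H$. In case (b), put $r=d$, let $\lambda_\parallel$ be the full top exponent, and read restrictions of $J$ to $H$ as the full Jacobian.

**Proposition B.1.** *If $r\ge1$, then $\inf\{\lambda_\parallel(\theta):\theta\in C_c^\infty,\ \|\theta\|_\infty<\varepsilon\}=-\infty$.*

This proves (b). For (a), Lemma A.1 gives $\lambda(G)\ge\lambda_\perp$, with equality if $r=0$. If $0<r<d$, then $\lambda_\perp$ is finite by (F1), and $\lambda(G_\theta)=\max(\lambda_\parallel(\theta),\lambda_\perp)$ by (F3). So the proposition proves (a) as well.

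Suppose first that $r=1$. For $v\in H$, we have $g(\nabla\theta\cdot v)=(\partial_g\theta)v$. The rotation then multiplies $J|_H$ by a scalar stochastic exponential, so

$$\lambda_\parallel(\theta)=\lambda_\parallel(0)-\tfrac12\int(\partial_g\theta)^2d\pi.$$

By tangency, $g$ does not vanish identically on $\Sigma$. Choose a vector $c$ and a cutoff $\chi$ with $\int\chi^2(c\cdot g)^2d\pi>0$. For the two angles $N^{-1/2}\chi\sin(Nc\cdot z)$ and $N^{-1/2}\chi\cos(Nc\cdot z)$, the integrals above sum to at least $N\int\chi^2(c\cdot g)^2d\pi$. Letting $N\to\infty$ settles this case. From now on, $r\ge2$.

### B.1 A Clock and a Frame

Start in a ball centered on $\Sigma$ where $\dim H\ge r$. We repeatedly pass to smaller balls centered on $\Sigma$.

Call independent smooth fields $Y_1,\dots,Y_j$ *closed* if their brackets with $g$ and $\hat f$ lie in their span at every point of $\Sigma$ in the ball. A field that lies in this span on $\Sigma$ is a smooth combination of the $Y_i$ plus a field vanishing on $\Sigma$. By tangency, a closed family whose span contains $g$ therefore has span containing $H$ on $\Sigma$.

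The fields $g$ and $\hat f$ are independent somewhere on $\Sigma$ in the ball. Indeed, $g\ne0$ at some such point, since otherwise tangency gives $H=0$. If $\hat f$ were parallel to $g$ on $\Sigma$ near that point, tangency would make the family $\{g\}$ closed. This contradicts $r\ge2$.

Straightening $g$ now gives coordinates $(s,w)\in\mathbb R\times\mathbb R^{d-1}$ with

$$\partial_gs=0,\qquad\mu:=\partial_{\hat f}s>0.$$

Thus $ds(z_t)=\mu(z_t)dt$, and we call $s$ the **clock**.

Put $Y_1=\mu^{-1/2}g$. Given $Y_1,\dots,Y_j$, apply the first available rule below, and shrink the ball to keep the fields independent.

- **(N)** If some $[Y_k,g]$, $k\le j$, leaves their span at a point of $\Sigma$, put $Y_{j+1}=\mu^{-1/2}[Y_k,g]$.
- **(D)** Otherwise, if some $[Y_k,\hat f]$, $k\le j$, does so, put $Y_{j+1}=\mu^{-1}[Y_k,\hat f]$.

The process ends with a closed family. Its fields are smooth combinations of elements of $\mathfrak h$, so it spans exactly $H$ on $\Sigma$. It has $r$ members, because the final ball has positive $\pi$-measure. Complete it to a frame $E=(Y_1,\dots,Y_d)$ on a neighborhood of a smaller closed ball $\bar U$, centered at $x_*\in\Sigma$. Give $x_*$ the coordinates $(0,0)$.

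Write a tangent vector as $Eu$. When $\theta=0$, it obeys $du=M_0u\,dt+M_1u\circ dB$, where

$$EM_0e_k=[Y_k,\hat f],\qquad EM_1e_k=[Y_k,g].$$

Use the clock as time, keeping the names $B,B'$ for the time-changed Brownian motions. Equation (6) becomes

$$du=A_0u\,ds+A_1u\,dB+e_1(E^\top\nabla\theta)^\top u\,dB', \tag{9}$$

where $A_1=\mu^{-1/2}M_1$ and $A_0=\mu^{-1}\big(M_0+\frac12M_1^2+\frac12\partial_gM_1\big)$ are bounded on $\bar U$.

Write $\mathbb R^j=\operatorname{span}(e_1,\dots,e_j)$. If $M_1$ preserves $\mathbb R^j$ on $\Sigma$, so does $\partial_gM_1$, by tangency. Hence, on $\Sigma\cap\bar U$, equation (9) preserves $\mathbb R^r$, and we restrict it to that space. Moreover, for each $j<r$ there is $k\le j$ such that one of the following holds throughout $\Sigma\cap\bar U$:

$$\textbf{(N)}\ \ A_1e_k=e_{j+1};\qquad\textbf{(D)}\ \ A_1\mathbb R^j\subset\mathbb R^j\ \text{ and }\ A_0e_k-e_{j+1}\in\mathbb R^j. \tag{10}$$

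### B.2 Reduction to Passages

Let $U_0\subset U$ be a smaller concentric closed ball. All angles will be supported in its interior. Run the stationary diffusion during the original time interval $[0,1]$. A **passage** starts at the first time the process is in $U_0$, and ends on leaving $U$ or at time $1$. The next passage starts at the following visit to $U_0$.

There is $t_0>0$ such that, from any point of $U_0$, leaving $U$ takes longer than $t_0$ with probability at least $1/2$. The number $\mathcal N$ of passages therefore has all moments.

Let $\mathbb Q$ be the sum of the laws of the successive passages, including their Brownian increments. This finite measure does not depend on $\theta$. By the strong Markov property, it is a mixture of laws of the stopped diffusion started in $\Sigma\cap U_0$. Each passage stays in $\Sigma$ and crosses each clock level at most once.

Let $\Phi^\theta$ be the $r\times r$ propagator of (9) over a passage. Between passages, (6) is the unrotated equation. Those intervals and the changes of frame contribute at most

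$$C(\mathcal N+1)\Big(1+\log\sup_{t,t'\le1}\|J_t^0(J_{t'}^0)^{-1}\|\Big)$$

to $\log\|J_1|_H\|$. This has finite expectation by (F1). Subadditivity gives

$$\lambda_\parallel(\theta)\le C_0+\int\log\|\Phi^\theta\|\,d\mathbb Q, \tag{11}$$

with $C_0$ independent of $\theta$.

### B.3 Gates

Choose $R_0$ so that the cylinder $\{|s|\le R_0,|w|\le R_0\}$ lies in the interior of $U_0$. Given $R\in(R_0/2,R_0)$, call a level $s_0\in(-R_0,R_0)$ **regular** if both of the following events have $\mathbb Q$-measure $O(h)$ as $h\downarrow0$:

- the passage starts or ends at a clock value within $h$ of $s_0$;
- the passage crosses level $s_0$ with $\big||w|-R\big|\le h$.

A finite measure on the line has finite upper density almost everywhere. By Fubini's theorem, we can fix $R$ so that almost every level is regular.

A **gate of order $j$** consists of a regular level $s_0$ and a constant projection $\Pi$ of $\mathbb R^r$ with kernel $\mathbb R^j$. A passage *hits* the gate if it crosses $s_0$ with $|w|<R$.

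A **scheme** consists of finitely many gates at distinct levels and a smooth angle $\theta$. The angle is supported in the cylinder, vanishes near those levels, and satisfies $\|\theta\|_\infty<\varepsilon$. The propagator of a scheme follows (9) and applies $u\mapsto\Pi u$ at each hit. Gates are a device for the proof, and we will remove all of them.

We compare propagators in the metric

$$\operatorname{dist}(\Phi,\Phi')=\int\log(1+\|\Phi-\Phi'\|)\,d\mathbb Q.$$

Suppose that we alter a scheme only in a slab of clock values. On passages that traverse the slab, the old and new propagators are $\Psi_2X\Psi_1$ and $\Psi_2X'\Psi_1$. The outer factors have moments bounded in terms of the old scheme alone. For any set $\mathcal G$ of such passages, the inequality $\log(1+x)\le4x^{1/4}$ and Cauchy–Schwarz give

$$\int_{\mathcal G}\log(1+\|\Phi-\Phi'\|)\,d\mathbb Q\le C\Big(\int_{\mathcal G}\|X-X'\|^{1/2}d\mathbb Q\Big)^{1/2}. \tag{12}$$

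### B.4 Lowering the Order of a Gate

**Lemma B.2.** *In any scheme, a gate of order $j+1\ge2$ can be replaced by finitely many gates of order $j$, with an arbitrarily small change in $\operatorname{dist}$.*

*Proof.* **Step 1: The new gates.** Let the gate be $(s_0,\Pi)$, and take $k$ from (10). Define

$$\xi(u)=(u-\Pi u)_{j+1},\qquad\Xi u=\xi(u)e_{j+1},\qquad\Pi_Ku=\Pi u+\xi(u)(e_{j+1}+Ke_k).$$

Then $\Xi^2=\Xi$ and $\Pi\Xi=\Xi\Pi=0$. The map $\Pi_K$ vanishes on $\mathbb R^j$ and is the identity modulo $\mathbb R^j$. It is therefore a projection with kernel $\mathbb R^j$, and $\Pi_K\Pi_0=\Pi_K$.

Place $\Pi_K$ at the levels $s_0+ih$ for $0\le i<n$, and place $\Pi_0$ at $s_0+nh$. For almost every small $h$, these levels are regular and the slab contains no other part of the scheme.

Let $F_i$ be the propagator of (9) over the $i$th gap. On a passage that hits all the new gates, the slab propagator is

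$$X'=(\Pi_0F_n\Pi_K)\cdots(\Pi_0F_1\Pi_K),$$

where

$$\Pi_0F_i\Pi_K=\Pi_0F_i\Pi_0+K(\Pi_0F_ie_k)\,\xi. \tag{13}$$

The error terms below hold in every $L^p$, $p<\infty$, on passages that traverse the slab. They follow from the Burkholder–Davis–Gundy and Gronwall inequalities, with integrals stopped at the end of the passage. In particular, $F_i=I+O(\sqrt h)$.

**Step 2: Case (D).** Take $n=1$ and $K=-1/h$. Let $F(t)$ be the propagator after clock time $t$, and put $y(t)=\Pi_0F(t)e_k$. By (10), $\Pi_0A_1=\Pi_0A_1\Pi_0$ and $\Pi_0A_0e_k=e_{j+1}$. Hence

$$dy=\big(e_{j+1}+O(\sqrt t)\big)dt+\Pi_0A_1y\,dB,\qquad y(0)=0.$$

This gives $y(t)=O(t)$, and then $y(h)=he_{j+1}+O(h^{3/2})$. By (13),

$$X'=\Pi_0-\Xi+O(\sqrt h)=\Pi+O(\sqrt h).$$

**Step 3: Case (N).** For a standard Gaussian $Z$, we have $\mathbb E|1+\zeta Z|^{1/2}=1-\zeta^2/8+o(\zeta^2)$. Fix $\zeta>0$ for which this expectation, denoted $\vartheta$, is less than $1$. Take $K=\zeta/\sqrt h$. By (10),

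$$F_ie_k=e_k+\sqrt h\,Z_ie_{j+1}+O(h),$$

where the $Z_i$ are the independent normalized increments of $B$. Each factor in (13) equals $\Pi+(1+\zeta Z_i)\Xi+O(\sqrt h)$. Therefore

$$X'=\Pi+\prod_{i=1}^n(1+\zeta Z_i)\,\Xi+O_n(\sqrt h).$$

The product has absolute moment of order $1/2$ equal to $\vartheta^n$.

**Step 4: Exceptional passages.** Call a passage *bad* if it starts or ends in the slab, crosses $s_0$ with $||w|-R|\le h^{1/3}$, or moves its $w$-coordinate by more than $h^{1/3}$ within the slab. By regularity and Doob's inequality, bad passages have measure $O_n(h^{1/3})$.

Since $|K|=O(1/h)$, the $L^2(\mathbb Q)$ norm of $\log(1+\|\Phi-\Phi'\|)$ is $O_n(\log(1/h))$. Bad passages thus contribute $O_n(h^{1/6}\log(1/h))$ to the distance.

Every other passage either hits the old gate and all the new ones, or hits none of them. In the latter case, the propagators agree. In the former, the old slab propagator is $X=\Pi+O_n(\sqrt h)$, and (12) applies. As $h\to0$, the limit superior of the distance is zero in case (D) and at most $C\vartheta^{n/2}$ in case (N). The constant $C$ does not depend on $n$. Choose $n$ large and then $h$ small. □

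### B.5 Realizing a Gate of Order One

**Lemma B.3.** *In any scheme, a gate of order one can be replaced by a smooth addition to the angle, with an arbitrarily small change in $\operatorname{dist}$. The addition can have arbitrarily small supremum norm.*

*Proof.* **Step 1: The angle.** Write $\Pi=I-e_1\ell^\top$, where $\ell_1=1$. Choose a smooth field $c(z)$ with $c(z)\cdot Y_k(z)=\ell_k$ for $k\le r$.

Fix $T,\delta>0$. Choose finitely many smooth functions $b_i(w)\in[0,1]$ with disjoint compact supports in $\{|w|<R\}$, each of diameter less than $\delta$. We require that, apart from a set of passages of measure less than $\delta$, every hit occurs where some $b_i=1$. A fine grid whose faces have zero hitting measure provides such functions. Put $c_i=c(s_0,w_i)$ for a point $w_i\in\operatorname{supp}b_i$.

Take $\chi\in C_c^\infty((0,1))$ with $\int\chi^2=1$. Remove the gate and add the angle

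$$\theta_N(z)=\frac1N\sqrt{\frac Th}\,\chi\Big(\frac{s-s_0}h\Big)\sum_ib_i(w)\sin(Nc_i\cdot z).$$

We take limits in the order $N\to\infty$, $h\to0$, $\delta\to0$, $T\to\infty$. For small $h$ and large $N$, the result is again a scheme, and $\|\theta_N\|_\infty\to0$.

**Step 2: The slab propagator.** Define

$$\gamma(z)=\sqrt{\frac Th}\,\chi\Big(\frac{s-s_0}h\Big)\sum_ib_i(w)\cos(Nc_i\cdot z).$$

The first $r$ coordinates of $E^\top\nabla\theta_N$ equal $\gamma\,(\ell+O(\delta+h))+o_N(1)$, uniformly in $z$. Also, $\gamma^2\le CT/h$ on a slab of width $h$. Gronwall's inequality therefore bounds each moment of the new slab propagator $X'$ by a constant $C_T$, for all sufficiently large $N$.

The equation $dY=\gamma e_1\ell^\top Y\,dB'$, started at $I$, has solution

$$Y=\Pi+\mathcal E\,e_1\ell^\top,\qquad\mathcal E=\exp\Big(\int\gamma\,dB'-\tfrac12\int\gamma^2ds\Big).$$

Subtracting this equation from (9) and applying Gronwall's inequality again gives

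$$\|X'-\Pi-\mathcal E\,e_1\ell^\top\|_{L^2}\le C_T(\delta+\sqrt h)+o_N(1) \tag{14}$$

on passages that traverse the slab.

**Step 3: The exponential is small.** Conditionally on the trajectory, $\int\gamma\,dB'$ is centered Gaussian. Hence

$$\mathbb E[\mathcal E^{1/2}\mid z]=\exp\Big(-\tfrac18\int\gamma^2ds\Big).$$

On the support of the $i$th summand, $c_i\cdot z$ has quadratic variation rate $(c_i\cdot Y_1)^2\ge1/4$, for small $\delta$ and $h$. By the occupation times formula, its occupation measure there is absolutely continuous. The Riemann–Lebesgue lemma then gives, on almost every traversing passage,

$$\int\gamma^2ds\ \xrightarrow{N\to\infty}\ \frac T{2h}\int\chi^2\sum_ib_i^2\,ds\ \xrightarrow{h\to0}\ \frac T2\sum_ib_i(w(s_0))^2.$$

After these two limits, the integral of $\mathcal E^{1/2}$ over traversing passages that hit the old gate is at most $Ce^{-T/16}+\delta$. On these passages $X=\Pi+O(\sqrt h)$. By (12) and (14), their contribution to the distance vanishes in the stated order of limits.

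Any other passage is affected only if it starts or ends in the slab, or travels from $\{|w|\ge R\}$ to the support of some $b_i$ within the slab. The measure of these passages tends to zero with $h$. Their contribution also tends to zero, by the moment bound of Step 2. □

### B.6 Proof of Proposition B.1

Since $x_*\in\Sigma$, the stationary process starts arbitrarily near $x_*$ with positive probability. It then crosses an interval of clock levels while $|w|<R$. By Fubini's theorem, some regular level is hit with positive $\mathbb Q$-measure.

Place the order-$r$ gate $\Pi=0$ at that level, and take the angle to be zero. The resulting propagator $\Phi$ has all moments and vanishes on a set of positive measure. Hence

$$\int\log(\eta+\|\Phi\|)\,d\mathbb Q\longrightarrow-\infty\qquad(\eta\downarrow0).$$

Apply Lemma B.2 to one gate at a time, first removing order $r$, then order $r-1$, and so on. Then apply Lemma B.3 to each remaining gate. There are finitely many gates at every stage, and each error can be made arbitrarily small. Thus $\Phi$ is a limit in $\operatorname{dist}$ of propagators $\Phi^\theta$ without gates, where $\theta\in C_c^\infty$ and $\|\theta\|_\infty<\varepsilon$.

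For $0<\eta\le1$,

$$\int\log\|\Phi^\theta\|\,d\mathbb Q\le\int\log(\eta+\|\Phi\|)\,d\mathbb Q+\eta^{-1}\operatorname{dist}(\Phi,\Phi^\theta).$$

Choose $\eta$ and then $\theta$. The right side of (11) becomes arbitrarily negative. □

## C PROOF OF THEOREM 4.2

Let $\mathbf P_t$ be the semigroup of the pair $(z_t^x,z_t^y)$. Let $\mathcal R(x,y)$ be the closure of the union, over $t\ge0$, of the supports of its laws. By the Feller property, the pair process cannot leave this closed set.

### C.1 From a Negative Exponent to Stability

**Lemma C.1.** *Suppose that $\pi$ is the only invariant law of $P_T$ for every $T>0$, that $\lambda(G_\theta)<0$, and that every $\mathcal R(x,y)$ meets the diagonal. Then $G_\theta$ is stable.*

*Proof.* **Step 1: A uniform logarithmic bound.** Choose $T,\eta>0$ so that

$$\psi_0(x)=\mathbb E\log(\eta+\|J_T(x)\|)$$

has negative $\pi$-integral. Put $\psi_1=P_T\log V-\log V$. Both functions are bounded and continuous. For $\psi_1$, this holds because $\log V(z_t)$ has bounded Itô coefficients. Also $\pi(\psi_1)=0$, and Jensen's inequality gives $\limsup_{|x|\to\infty}\psi_1\le-aT$. Choose $M\ge1$ so that $\psi=\psi_0+M\psi_1\le-1$ outside a compact set.

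We claim that $\sup_x\sum_{i<n}P_{iT}\psi(x)<0$ for some $n$. Otherwise, there are points $x_n$ for which the measures $\nu_n=n^{-1}\sum_{i<n}P_{iT}(x_n,\cdot)$ satisfy $\nu_n(\psi)\ge-1/n$. Take a vague subsequential limit $\nu$. The Feller property gives $\nu P_T\le\nu$, and equality follows because the masses agree. Thus $\nu=u\pi$ for some $u\in[0,1]$. Since $(\psi+1)^+$ has compact support, along the subsequence

$$\limsup\nu_n(\psi)\le u\pi(\psi)-(1-u)<0.$$

This contradiction proves the claim.

**Step 2: Contraction near the diagonal.** Put $\tau=nT$. Let $J^{(i)}$ be the Jacobian over $[iT,(i+1)T]$ along $z^x$, and define

$$X_x=\sum_{i<n}\log(\eta+\|J^{(i)}\|)+M\log\frac{V(z_\tau^x)}{V(x)}.$$

We have $\sup_x\mathbb EX_x<0$ and $\sup_x\mathbb Ee^{|X_x|}<\infty$. Expanding the exponential gives $\sup_x\mathbb Ee^{pX_x}<1$ for some $0<p\le\min(q,1/M)$.

By (F1) and Cauchy–Schwarz, replacing $J_\tau(x)(y-x)$ by the actual difference adds at most $C|x-y|^{2p}V(x)^{Mp}$ to the following expectation. Hence there are $\delta>0$ and $\kappa<1$ such that

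$$\mathbb E\big[|z_\tau^x-z_\tau^y|^pV(z_\tau^x)^{Mp}\big]\le\kappa|x-y|^pV(x)^{Mp}\qquad(|x-y|\le\delta).$$

Define

$$\mathsf D(x,y)=\min\{1,\delta^{-p}|x-y|^pV(x)^{Mp}\}.$$

Then $\mathbf P_\tau\mathsf D\le\kappa\mathsf D$ where $\mathsf D<1$, and $\mathbf P_\tau\mathsf D\le\mathsf D$ everywhere.

**Step 3: Contraction on compact sets.** By (F1), each diagonal point has a neighborhood where $\sup_{t\le\tau}\mathbf P_t\mathsf D<1/2$. Each pair reaches such a neighborhood with positive probability at some time. So $\mathbf P_{k\tau}\mathsf D(x,y)<1$ for some $k$.

These functions are continuous and nonincreasing in $k$. On any compact set, their supremum is therefore less than $1$ for large $k$.

**Step 4: Global contraction.** We follow Hairer et al. (2011). Put $V_2(x,y)=V(x)+V(y)$ and $b_1=2b/a$. For $\mathbf P=\mathbf P_{k\tau}$ with $k$ large,

$$\mathbf PV_2\le V_2/4+b_1.$$

There is also $\kappa'<1$ such that $\mathbf P\mathsf D\le\kappa'\mathsf D$ whenever $\mathsf D<1$ or $V_2\le4b_1$. Choose $u>0$ with $\kappa'(1+ub_1)<1$, and let $\mathsf F=\sqrt{\mathsf D(1+uV_2)}$.

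In those two cases, Cauchy–Schwarz gives $(\mathbf P\mathsf F)^2\le\kappa'(1+ub_1)\mathsf F^2$. In the remaining case,

$$(\mathbf P\mathsf F)^2\le1+\frac{uV_2}2\le\frac{1+2ub_1}{1+4ub_1}\,\mathsf F^2.$$

Thus $\mathbf P$ contracts $\mathsf F$ by a fixed factor. Finally,

$$C^{-1}|x-y|^{p/2}\le\mathsf F\le C|x-y|^{p/2}V_2.$$

Iteration proves (4), with exponent $p/2$, at multiples of $k\tau$. Estimate (F1) covers the intermediate times. □

### C.2 Reaching the Diagonal

**Lemma C.2.** *Suppose that $P_t(x,\cdot)\Rightarrow\pi$ for all $x$. Let $\theta_0\in C_c^\infty$ have $\|\theta_0\|_\infty<1$. For almost every sufficiently small polynomial $\phi$ of degree at most $4d+1$, the angle $\theta=\theta_0+e^{-|z|^2}\phi$ makes every $\mathcal R(x,y)$ meet the diagonal.*

*Proof.* **Step 1: Separation of orbits.** For $x\ne y$ with $g(x)\ne0$, consider the equations

$$\partial_g^k\theta(x)=\partial_g^k\theta(y),\qquad0\le k\le2d. \tag{15}$$

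A polynomial of the stated degree can have an arbitrary $2d$-jet at $x$ and zero $2d$-jet at $y$. To see this, multiply $\langle z-y,x-y\rangle^{2d+1}$ by a polynomial of degree at most $2d$. So (15) consists of $2d+1$ independent affine conditions on $\phi$.

The solutions $(x,y,\phi)$ therefore form a manifold of dimension smaller than the space of polynomials. Its projection onto that space has measure zero. Choose a small $\phi$ outside it, keeping $\|\theta\|_\infty<1$. Whenever $x\ne y$ and $g$ is nonzero at one of them, the function $\theta(e^{sg}x)-\theta(e^{sg}y)$ does not vanish identically near $s=0$.

**Step 2: Separate motion along $g$.** Suppose that $\mathcal R=\mathcal R(x_0,y_0)$ misses the diagonal. For $(x,y)\in\mathcal R$, put

$$S=\{(s,s')\in\mathbb R^2:(e^{sg}x,e^{s'g}y)\in\mathcal R\}.$$

We claim that $S=\mathbb R^2$. This is clear if $g(x)=g(y)=0$. Otherwise, write $\theta_1=\theta(e^{sg}x)$ and $\theta_2=\theta(e^{s'g}y)$. By (F2), the nonempty closed set $S$ is invariant under the flows of

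$$X_1=\cos\theta_1\,\partial_s+\cos\theta_2\,\partial_{s'},\qquad X_2=\sin\theta_1\,\partial_s+\sin\theta_2\,\partial_{s'}.$$

Where $\theta_1\ne\theta_2$, these fields are independent. Such points of $S$ are interior points.

An $X_1$-orbit in $S$ cannot remain in $\{\theta_1=\theta_2\}$. It would then follow $\partial_s+\partial_{s'}$ at positive speed, contradicting Step 1. Every point of $S$ thus flows to an interior point and is itself interior. Connectedness proves the claim.

**Step 3: A common target.** The Stratonovich drift of (5) is still $\hat f$. Hence $\mathcal R$ is invariant under the joint forward flow of $\hat f$, and under the flow of $g$ in each coordinate separately. The Lie–Trotter formula and (F2) give

$$\operatorname{supp}P_t(x_0,\cdot)\times\operatorname{supp}P_t(y_0,\cdot)\subset\mathcal R\qquad(t>0).$$

For $z_*\in\Sigma$, both factors meet any given neighborhood of $z_*$ when $t$ is large. Thus $(z_*,z_*)\in\mathcal R$, a contradiction. □

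### C.3 The Equivalence

The implication $2\Rightarrow1$ is immediate.

Assume 1, and let $\pi$ be invariant. By (4), $z_t^x-z_t^y\to0$ in probability for every $x,y$. Integrating over $y\sim\pi$ shows that $P_t(x,\cdot)\Rightarrow\pi$. Next, divide (4) by $|x-y|^p$ and let $y\to x$ along each coordinate direction. Fatou's lemma gives

$$\mathbb E\|J_t(x)\|^p\le C'e^{-ct}V(x).$$

Jensen's inequality gives $\lambda(G)\le-c/p$. In the analytic case, Theorem 4.1(a) then gives $\lambda_\perp<0$. This proves 3.

Assume 3, and take $\varepsilon<1$. Weak convergence makes $\pi$ the only invariant law of every $P_T$. Under either set of hypotheses, Theorem 4.1 supplies $\theta_0\in C_c^\infty$ with $\|\theta_0\|_\infty<\varepsilon$ and negative exponent. For some $T,\eta>0$, we therefore have

$$\int\mathbb E\log(\eta+\|J_T\|)\,d\pi<0.$$

By (6), this inequality persists under uniformly small changes of $\nabla\theta_0$. Choose such a change from Lemma C.2, keeping $\|\theta\|_\infty<\varepsilon$. Lemma C.1 proves 2. □

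## D PROOFS FOR SECTION 5

### D.1 Proof of Theorem 5.1

Here $g=\sigma z$ and $\hat f=f-\sigma^2z/2$. Assumption 3.1 holds because

$$\limsup_{|z|\to\infty}\frac{\mathcal LV}V\le q\Big(-m+\frac{(q-1)\sigma^2}2\Big)<0.$$

**Step 1: The brackets span at the origin.** By the Jacobi identity, $\mathfrak h$ is an ideal in the Lie algebra generated by $\hat f$ and $g$. Put $S=H(0)$. Since $[g,\hat f](0)=-\sigma f(0)$, we have $f(0)\in S$.

The operator $\operatorname{ad}_g=[g,\cdot\,]$ multiplies the degree-$k$ Taylor term of a field by $\sigma(k-1)$. These numbers are distinct. Given $v\in S$ and $n\ge1$, start from a field in $\mathfrak h$ with value $v$ at the origin. Applying a suitable polynomial in $\operatorname{ad}_g$ produces $Y\in\mathfrak h$ with $Y=v+O(|z|^{n+1})$. Therefore

$$D^n\hat f(0)(v,\dots,v)=(\operatorname{ad}_Y^n\hat f)(0)\in S.$$

The same holds for $f$, which differs from $\hat f$ by a multiple of the identity. Irreducibility gives $H(0)=\mathbb R^d$.

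**Step 2: The origin is accessible.** Suppose $\|\theta\|_\infty<1$, so that $\cos\theta>1/2$. In the control system for (7), use the constant control $(-K/\sigma,0)$. Every trajectory then satisfies

$$\tfrac d{dt}|z|^2\le-K|z|^2+2b_0.$$

Letting $K\to\infty$ and using (F2), we find that $(0,0)\in\mathcal R(x,y)$ for every pair. Likewise, $0\in\operatorname{supp}P_T(x,\cdot)$ for every $x$ and $T>0$.

**Step 3: Uniqueness.** Every invariant law of $P_T$ has the origin in its support. Two distinct ergodic invariant laws would be mutually singular. They would provide points $x,y$ arbitrarily near the origin with $P_T(x,\cdot)$ and $P_T(y,\cdot)$ mutually singular. This contradicts Step 1 and (F4). So every $P_T$ has a unique invariant law.

**Step 4: Stability and moments.** Take $\varepsilon<1$. Theorem 4.1(b) gives a compactly supported angle with negative exponent. By Steps 2 and 3, Lemma C.1 applies and proves (4).

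The Lyapunov bound gives $\mathbb E|\Delta_t|^q\le C(V(x)+V(y))$. For $1\le k<q$, put $u=(q-k)/(q-p)$. Hölder's inequality gives

$$\mathbb E|\Delta_t|^k\le(\mathbb E|\Delta_t|^p)^u(\mathbb E|\Delta_t|^q)^{1-u}.$$

This proves (8) with $\beta=pu$. □

### D.2 Proof of Corollary 5.2

Conditionally on the embeddings, the patch trajectories are independent and their laws are unchanged. The law of the attention output is therefore unchanged.

Write $\|\cdot\|_k$ for the $L^k$ norm, and put $\Delta_i=z_i-\tilde z_i$. The trajectories and their time averages are uniformly bounded in $L^3$. Equation (8) with $k=3$, followed by Jensen's inequality over the embeddings, gives new constants $c,\beta>0$ with

$$\|\Delta_i(t)\|_3\le C\rho^\beta e^{-c(t-t_i)}.$$

The value integrands differ by at most $C|\Delta_i|$. The score integrands differ by at most $C(|z_i|+|\tilde z_i|)|\Delta_i|$. The Minkowski and Hölder inequalities give

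$$\|\hat v_i-\tilde{\hat v}_i\|_1+\|\alpha_i-\tilde\alpha_i\|_{3/2}\le\frac{C\rho^\beta}{t-t_i}.$$

Since softmax is Lipschitz and its weights are at most one,

$$\mathbb E\big|\operatorname{ATTN}(t)-\widetilde{\operatorname{ATTN}}(t)\big|\le\sum_i\|\hat v_i-\tilde{\hat v}_i\|_1+C\sum_{i,j}\|\tilde{\hat v}_j\|_3\|\alpha_i-\tilde\alpha_i\|_{3/2}\le\frac{C\rho^\beta}{t-t_{\max}}.\qquad\square$$
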